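# Reducing Total-Cost and Average-Cost MDPs to Discounted MDPs When One Optimal Policy Is Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exact transformations of undiscounted Markov decision processes (MDPs) into discounted ones impose a transience or recurrence condition on every stationary policy. We show that a condition on one optimal policy suffices, and that this policy need not be known. For average costs, the model may be multichain, with a Borel state space, unbounded costs and unbounded hitting times. The result is a single discounted MDP with bounded costs and an explicit discount factor. Its state includes a finite memory, and its transition probabilities do not depend on the costs. For finite models, a reduction of polynomial size exists with no assumption at all. Memory cannot be avoided: a finite communicating MDP has a linear reduction on its own state and action sets only if some state is recurrent under all stationary policies.

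## 1 Introduction

The subject of this paper is the exact replacement of an undiscounted MDP by one discounted MDP. For total costs, the basic tool is the similarity transformation of Hoffman and Veinott [21]. Feinberg and Huang [6, Theorems 6, 12] established it for countable and Borel state spaces, assuming that all stationary policies are uniformly transient in a weighted norm. Akian et al. [2] showed for finite models without redundant actions that the best contraction rate in a weighted supremum norm is the largest spectral radius of a policy. One bad policy therefore determines the discount factor, or rules the transformation out.

For average costs, Ross [18] and Gubenko and Štatland [10] obtained reductions under uniform minorization conditions. Akian and Gaubert [1] treated finite games having a state that is recurrent under all policies. Feinberg and Huang [6, Theorems 16, 21] extended that reduction to infinite MDPs, and later [7] to weakly continuous transitions. Their Assumption HT requires bounded costs and a state whose mean hitting time is bounded over all initial states and all stationary policies. This excludes multichain models and even the M/M/1 queue. They point out at the end of [6, Section 4.1] that their transformation fails for unbounded weight functions.

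A different approach keeps the transition law and takes a discount factor close to one. The reductions of Wang et al. [22] and Zurek and Chen [23] are of this kind and are approximate. The one of Grand-Clément and Petrik [9] is exact for finite rational models, but its discount factor depends on the encoding length of the costs.

We improve the reduction theorems of [6] as follows.

* For total costs, uniform transience is needed only for near-optimal policies. The horizon $(1-\beta)^{-1}$ is $2K$, where $K$ bounds their weighted lifetimes (Theorem 4).
* For average costs, the reduction holds with an unbounded weight function and a minorizing measure, on the original state space (Theorem 6).
* The main result, Theorem 8, requires weighted recurrence only of near-optimal policies. These may have several recurrent classes, which may vary with the costs. The reduction is valid even in some models whose average-cost optimality equation has no solution. Up to the value of $K$, the hypotheses of Theorems 4 and 8 are also necessary for our transformations to be exact.
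* Every finite average-cost MDP has a reduction of polynomial size (Theorem 9). For finite communicating MDPs, Assumption HT is necessary and sufficient for a linear reduction without additional states (Theorem 10).

The main device is a counter that makes the controller certify, step by step, a Lyapunov inequality for the policy it is using. Several ingredients are borrowed. Budgets as state variables, and their rounding, come from constrained dynamic programming; see Chen and Blankenship [5] and McMahan [14]. Splitting is due to Nummelin [15]. Handling a multichain model through a stopping problem follows decomposition methods such as that of Ross and Varadarajan [17]. The optimality equation under drift and minorization conditions is known from Gordienko and Hernández-Lerma [8] and Vega-Amaya [20]. What Theorem 6 adds is the equivalence with a discounted MDP.

Section 2 contains the model and the assumptions. Section 3 treats total costs and Section 4 average costs. State spaces are Borel except in Section 4.4.

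## 2 Model description

The state space $\mathbb X$ and the action space $\mathbb A$ are Borel subsets of Polish spaces. The set of actions available at $x$ is $A(x)$. The one-step cost $c(x,a)$ is a Borel function, and the transition rates $q(\cdot|x,a)$ form a Borel kernel of finite measures. We write $qu(x,a)=\int u(y)\,q(dy|x,a)$ and $\nu(u)=\int u\,d\nu$.

Fix a Borel weight $V:\mathbb X\to[1,\infty)$, and let $B_V$ be the space of Borel functions $u$ with $u/V$ bounded. The following condition is in force throughout. It is implied by the hypotheses of each theorem of [6] cited above.

**Assumption C.**

1. The sets $A(x)$ are nonempty and compact, and their graph is Borel.
2. The cost $c$ is lower semicontinuous in $a$, and $|c|\le \bar cV$ for a constant $\bar c$.
3. We have $qV\le bV$ for a constant $b$, and $qu(x,a)$ is continuous in $a$ for each $u\in B_V$.

We use two facts from [4]. A Borel set with compact sections has a Borel projection. A Borel function on such a set that is lower semicontinuous on the sections has a Borel minimizer.

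### 2.1 Optimality criteria

Put $\alpha(x,a)=q(\mathbb X|x,a)$. A *policy* $\pi$ from $x$ is a process $(x_n,a_n)$ adapted to a filtration $(\mathcal F_n)$, with $x_0=x$ and $a_n\in A(x_n)$, such that the conditional law of $x_{n+1}$ given $\mathcal F_n$ is $q(\cdot|x_n,a_n)/\alpha(x_n,a_n)$. When $\alpha=0$, the state stays put. This allows randomization, history dependence and auxiliary memory.

Let $\mathbb F$ be the set of stationary policies, that is, Borel selectors $\phi$ of $A$. Their kernels and costs are $Q_\phi$ and $c_\phi$. For a kernel $Q$, let $\|Q\|_V=\sup_x QV(x)/V(x)$.

Let $D_n=\prod_{k<n}\alpha(x_k,a_k)$. A policy is *proper* if $\mathbb E\sum_n D_nV(x_n)<\infty$. Its total cost is then
$$v^\pi(x)=\mathbb E\sum_{n\ge0} D_nc(x_n,a_n).$$
As in stochastic shortest path problems [3], the value $v(x)$ is the infimum over proper policies. A policy is *$K$-transient*, where $K\ge1$, if
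$$\mathbb E\Big[\sum_{k\ge n}D_kV(x_k)\,\Big|\,\mathcal F_n\Big]\le KD_nV(x_n)\quad\text{a.s. for all }n.$$

**Assumption OT.** There is a $K$ such that, for each $x$, $K$-transient policies from $x$ exist and the infimum of their total costs is $v(x)$.

This holds if one optimal $\phi\in\mathbb F$ satisfies
$$\Big\|\sum_{n\ge0}Q_\phi^n\Big\|_V\le K. \tag{1}$$
Assumption T of [6] requires (1) for every $\phi\in\mathbb F$.

For average costs, $q$ is stochastic. We put
$$w^\pi(x)=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{n<N}c(x_n,a_n),$$
and $w(x)$ is the infimum over all policies.

A *splitting* is a pair $(s,\nu)$ such that $q-s\nu\ge0$. Here $\nu$ is a probability measure with $\nu(V)<\infty$, and $s(x,a)\in[0,1]$ is Borel and continuous in $a$. Every state $\ell$ defines a splitting by $\nu=\delta_\ell$ and $s=q(\{\ell\}|\cdot)$. The process *regenerates* when its new state is drawn from the component $s\nu$.

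**Assumption D.** There are a splitting $(s,\nu)$ and a $K$ such that $\|\sum_n(Q_\phi-s_\phi\nu)^n\|_V\le K$ for all $\phi\in\mathbb F$.

Assumption HT is the case $V\equiv1$ with the splitting defined by a state.

For the main result, fix finitely many splittings $(s_i,\nu_i)$, $i\in I$, where $0\notin I$. Call $\phi\in\mathbb F$ *$K$-regenerative* if there are $I_\phi\subseteq I$ and disjoint Borel sets $X_i$, $i\in I_\phi$, with the following properties. Each $X_i$ is closed under $Q_\phi$ and has $\nu_i(X_i)=1$, and the kernel
$$Q^-_\phi(\cdot|x)=Q_\phi(\cdot|x)-\sum_{i\in I_\phi}\mathbf 1_{X_i}(x)\,s_i(x,\phi(x))\,\nu_i$$
satisfies $\|\sum_n (Q_\phi^-)^n\|_V\le K$.

**Assumption OR.** There is a $K$ such that, for each $x$, the value $w(x)$ is the infimum of $w^\phi(x)$ over $K$-regenerative policies $\phi$.

**Remark 1.** Let $\mathbb X$ be countable, and take the splittings defined by the states of a finite set $M$. Suppose that one optimal $\phi\in\mathbb F$ satisfies (1) after all transitions into $M$ are deleted. Then Assumption OR holds for some $K$.

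Indeed, every recurrent class of $\phi$ meets $M$. Pick one state $\ell\in M$ in each class, and let $X_\ell$ be that class. The chain watched on $M$ is finite, so the mean number of visits to $M$ before regeneration is bounded. Each excursion from $M$ contributes a bounded amount to $\mathbb E\sum V(x_n)$.

### 2.2 HV transformation

We recall two results of [6] in the form needed here. Suppose that $0<\beta<1$ and that $W$ is a Borel function with
$$0<\inf W/V\le\sup W/V<\infty,\qquad qW\le\beta W. \tag{2}$$
The *Hoffman–Veinott (HV) transformation* is the $\beta$-discounted MDP with
$$\tilde c(x,a)=\frac{c(x,a)}{W(x)},\qquad \tilde p(dy|x,a)=\frac{W(y)\,q(dy|x,a)}{\beta W(x)}.$$
The missing probability goes to an added absorbing state with zero cost. We write $\tilde v^\phi$ and $\tilde v$ for its policy values and its value function.

**Proposition 1.** *Under (2), the HV transformation has bounded costs and satisfies Assumption C with weight $1$. For $\phi\in\mathbb F$ we have $W\tilde v^\phi=\sum_nQ_\phi^nc_\phi$. The function $u=W\tilde v$ is the unique solution in $B_V$ of*
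$$u(x)=\min_{a\in A(x)}[c(x,a)+qu(x,a)],\qquad x\in\mathbb X. \tag{3}$$
*Stationary $\beta$-optimal policies exist, and they are exactly the selectors attaining these minima.*

*Proof.* For bounded Borel $f$ vanishing at the absorbing state, $Wf\in B_V$ and $\beta\tilde pf=q(Wf)/W$. This gives Assumption C and the formula for $\tilde v^\phi$. It also turns (3) into the discounted optimality equation. For a discounted MDP satisfying Assumption C with weight $1$, the value is the unique bounded Borel solution of that equation, and the stationary optimal policies are its minimizers [13, Theorem 8.3.6]. ∎

**Lemma 2.** *If (1) holds for all $\phi\in\mathbb F$, there is a Borel $\mu$ with $V\le\mu\le KV$ and $V+q\mu\le\mu$.*

*Proof.* The functions $u_0=0$ and $u_{n+1}=\max_a[V+qu_n]$ increase and lie in $B_V$. If $\phi$ attains the maximum, then $u_{n+1}\le V+Q_\phi u_{n+1}$. Iterating and using (1) gives $u_{n+1}\le KV$. Take $\mu=\lim u_n$ and apply monotone convergence. ∎

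## 3 Undiscounted total costs

Section 3.1 attaches a counter to an MDP so that all policies of the new model are transient. Section 3.2 shows that this preserves the value under Assumption OT.

### 3.1 Counter extension

Given $K\ge1$, the counter takes values in
$$\mathbb L=\Big\{2K\big(1+\tfrac1{2K}\big)^{-j}:j=0,1,\dots\Big\}\cap[2,2K].$$
This set has at most $1+3K\log K$ elements.

We use the following rounding rule. Given numbers $0<V\le R\le KV$, let $\kappa$ be the least element of $\mathbb L$ with $\kappa V\ge2R$. Then
$$\kappa V\le(2+1/K)R,\qquad V+(2+1/K)(R-V)\le 2R\le\kappa V. \tag{4}$$

Let $Z_0=\mathbb X\times\mathbb L$. For $z=(x,\kappa)$, let $B(z)$ be the set of pairs $(a,\eta)$ in which $a\in A(x)$, $\eta$ is a measure on $Z_0$ with first marginal $q(\cdot|x,a)$, and
$$V(x)+\int \kappa'V(y)\,\eta(dy,d\kappa')\le\kappa V(x). \tag{5}$$
Thus the controller pays $V(x)$ out of the budget $\kappa V(x)$ and distributes the rest among the next states.

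Some budgets cannot be maintained, and we remove them. Let $Z_{k+1}$ consist of those $z\in Z_k$ for which some $(a,\eta)\in B(z)$ has $\eta$ concentrated on $Z_k$. The *counter extension* has state space $\hat{\mathbb X}=\bigcap_kZ_k$ and action sets
$$\hat A(z)=\{(a,\eta)\in B(z):\eta\text{ is concentrated on }\hat{\mathbb X}\}.$$
The action $(a,\eta)$ has cost $c(x,a)$ and transition rates $\eta$. Measures carry the weak topology.

**Lemma 3.**

1. *The set $\hat{\mathbb X}$ is Borel, and the counter extension satisfies Assumption C with weight $V(x)$.*
2. *Let $Z\subseteq Z_0$ be Borel. If each $z\in Z$ has an action in $B(z)$ whose measure is concentrated on $Z$, then $Z\subseteq\hat{\mathbb X}$.*
3. *If $(x,\kappa)\in\hat{\mathbb X}$, then $(x,2K)\in\hat{\mathbb X}$ and $\hat A(x,\kappa)\subseteq\hat A(x,2K)$.*

*Proof.* The graph of $B$ is Borel, because the marginal constraint can be tested on countably many sets.

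Fix $z=(x,\kappa)$ and a sequence $(a_j,\eta_j)$ in $B(z)$. Along a subsequence, $a_j\to a$. The marginals $q(\cdot|x,a_j)$ converge setwise, so they are bounded and uniformly tight. Along a further subsequence, $\eta_j\to\eta$ weakly, and $\eta$ has marginal $q(\cdot|x,a)$.

Let $f$ be a Borel function on $Z_0$ with $f/V$ bounded, and let $\epsilon>0$. Choose a bounded continuous $f'$ such that $d(y)=\max_{\kappa'}|f-f'|(y,\kappa')$ satisfies $qd(x,a)<\epsilon$. Since $d\in B_V$, we have $qd(x,a_j)\to qd(x,a)$. Hence $\limsup_j|\eta_j(f)-\eta(f)|\le2\epsilon$. It follows that $\eta_j(f)\to\eta(f)$, and in particular (5) passes to the limit. So $B(z)$ is compact and $(a,\eta)\mapsto\eta(f)$ is continuous on it.

By induction, each $Z_k$ is Borel, and the actions concentrated on $Z_k$ form a Borel set with compact sections. For $z\in\hat{\mathbb X}$ these sections are nonempty and decrease to $\hat A(z)$. Thus $\hat A(z)$ is nonempty and compact, which proves statement 1.

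For statement 2, induction gives $Z\subseteq Z_k$ for all $k$. For statement 3, note that $B(x,\kappa)\subseteq B(x,2K)$ and apply statement 2 to $\hat{\mathbb X}\cup\{(x,2K)\}$. ∎

By (5), the counter extension satisfies (2) with
$$W(x,\kappa)=\kappa V(x),\qquad \beta=1-\frac1{2K}.$$
In Section 3.2, $\tilde v$ is the value function of its HV transformation. A stationary policy $\psi$ of the extension can be run in the original MDP, with the counter as memory.

### 3.2 Results

**Theorem 4.** *Suppose Assumption OT holds with constant $K$. Then:*

*(i) for all $x\in\mathbb X$,*
$$(x,2K)\in\hat{\mathbb X}\quad\text{and}\quad v(x)=2KV(x)\,\tilde v(x,2K), \tag{6}$$
*and every stationary $\beta$-optimal policy, run from $(x,2K)$, is total-cost optimal;*

*(ii) some optimal $\phi\in\mathbb F$ satisfies $\|\sum_nQ_\phi^n\|_V\le2K$;*

*(iii) $v$ is the largest solution of (3) in $B_V$, and a stationary policy that is proper from every state is optimal if and only if it attains the minima in (3) for $u=v$.*

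*Conversely, if (6) holds for some $K$ and all $x$, then Assumption OT holds with constant $2K$.*

*Proof.* Let $u=W\tilde v$, and let $\psi$ be stationary and $\beta$-optimal. By (5), running $\psi$ from $(x,\kappa)\in\hat{\mathbb X}$ gives a proper policy. Its cost is $u(x,\kappa)$, so
$$u(x,\kappa)\ge v(x). \tag{7}$$

Let $\pi$ be a $K$-transient policy from $x$. On $\{D_n>0\}$ put
$$R_n=D_n^{-1}\,\mathbb E\Big[\sum_{k\ge n}D_kV(x_k)\,\Big|\,\mathcal F_n\Big],$$
and elsewhere put $R_n=V(x_n)$. Then $V(x_n)\le R_n\le KV(x_n)$, and on $\{D_n>0\}$
$$R_n=V(x_n)+\alpha(x_n,a_n)\,\mathbb E[R_{n+1}|\mathcal F_n].$$
Obtain $\kappa_n$ from $V(x_n)$ and $R_n$ by the rounding rule. Set $z_n=(x_n,\kappa_n)$ and $\eta_n=\alpha(x_n,a_n)\mathbb P(z_{n+1}\in\cdot\,|\mathcal F_n)$. By (4), $(a_n,\eta_n)\in B(z_n)$ a.s. on $\{D_n>0\}$.

Induction on $k$, simultaneously for all $n$, shows that $z_n\in Z_k$ a.s. on $\{D_n>0\}$. So on this event $z_n\in\hat{\mathbb X}$ and $(a_n,\eta_n)\in\hat A(z_n)$. Proposition 1 gives
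$$D_nu(z_n)\le D_nc(x_n,a_n)+\mathbb E[D_{n+1}u(z_{n+1})|\mathcal F_n].$$
Sum over $n$ and use $\mathbb ED_nV(x_n)\to0$ to obtain $\mathbb Eu(z_0)\le v^\pi(x)$. Statement 3 of Lemma 3 and (3) give $(x,2K)\in\hat{\mathbb X}$ and $u(x,2K)\le u(z_0)$. Together with (7) and Assumption OT, this proves (i).

The rest of the proof uses only (6), so it also proves the converse. By (6), $v\in B_V$. Using $a$ once and then running $\psi$ from $(x_1,2K)$ is a proper policy. Hence $v\le c+qv$.

Let $\kappa(x)$ be the least $\kappa$ with $(x,\kappa)\in\hat{\mathbb X}$ and $u(x,\kappa)=v(x)$. Write $\psi(x,\kappa(x))=(\phi(x),\eta_x)$. Then $\phi\in\mathbb F$, and by (7)
$$v(x)=c_\phi(x)+\eta_x(u)\ge c_\phi(x)+Q_\phi v(x)\ge v(x).$$
Therefore $v=c_\phi+Q_\phi v$, and $u(y,\kappa')=v(y)$ for $\eta_x$-almost all $(y,\kappa')$. For such pairs $\kappa'\ge\kappa(y)$. By (5), the function $\mu(x)=\kappa(x)V(x)$ satisfies $V+Q_\phi\mu\le\mu\le2KV$. This gives the bound in (ii), and iteration gives $v^\phi=v$.

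We have shown that $v$ solves (3). Any solution $u'\in B_V$ satisfies $u'\le c_\phi+Q_\phi u'$, so $u'\le v^\phi=v$. Finally, if $\phi'\in\mathbb F$ is proper from every state, then $Q_{\phi'}^nV\to0$ pointwise. Hence $v^{\phi'}=v$ if and only if $v=c_{\phi'}+Q_{\phi'}v$. ∎

**Remark 2.** By Lemma 2, Assumption T of [6] makes every policy $K$-transient, so it implies Assumption OT.

Assumption OT can also be checked from one arbitrary policy. Suppose $q$ is substochastic, $c\ge c_0V$ with $c_0>0$, and some stationary policy has total cost at most $CV$. A model with nonnegative costs satisfying Assumption C has a stationary optimal policy [19]. That policy satisfies (1) with $K=C/c_0$. Other policies may run forever.

## 4 Average costs per unit time

From now on the original rates $q$ are stochastic. Section 4.1 extends the transformation of Akian and Gaubert, called HV-AG in [6], to unbounded weights. Section 4.2 combines it with the counter, and Section 4.3 proves the main theorem. Finite models are the subject of Section 4.4.

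### 4.1 Weighted HV-AG transformation

Let $(s,\nu)$ be a splitting and $q^-=q-s\nu$. Let $\mu$ be a Borel function with
$$V\le\mu\le KV,\qquad V+q^-\mu\le\mu. \tag{8}$$
By Lemma 2, such a function exists under Assumption D.

In [6], the function $\mu$ both eliminates the average cost from the optimality equation and rescales the model. We give these two tasks to different functions, $\lambda$ and $W$. Adding a small multiple of a Lyapunov function to the weight is familiar from Hairer and Mattingly [11].

Let $f(t)=t$ for $0\le t\le K$, and $f(t)=K(1+\log(t/K))$ for $t\ge K$. Define
$$\lambda=f(\mu),\qquad r=\lambda-1-q^-\lambda,\qquad q^\circ=q^-+\frac{r}{\nu(\lambda)}\,\nu,$$
$$M=3K^2\nu(V),\qquad \varepsilon=M^{-2},\qquad W=\lambda+\varepsilon\mu,\qquad \beta=1-\frac1{3K\log M}.$$

**Lemma 5.** *The rates $q^\circ$ are nonnegative and satisfy Assumption C and (2). Also $\nu(W)\le2\nu(\lambda)$. If $u\in B_V$, $g=\nu(u)/\nu(\lambda)$ and $h=u-g\lambda$, then*
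$$\nu(h)=0\quad\text{and}\quad q^\circ u-u=qh-h-g. \tag{9}$$

*Proof.* The function $f$ is concave and increasing, with $f(0)=0$ and $f'(t)=\min\{1,K/t\}$. Jensen's inequality and (8) give
$$q^-\lambda\le f(q^-\mu)\le f(\mu-V)\le\lambda-Vf'(\mu)\le\lambda-1.$$
Hence $0\le r\le\lambda$ and $q^\circ\lambda=\lambda-1$. We have $1\le\lambda\le\mu$, and $r$ is continuous in $a$. So $q^\circ$ satisfies Assumption C, and $\varepsilon V\le W\le2KV$.

Put $\gamma=\nu(\mu)/\nu(\lambda)$, so that $\gamma\le K\nu(V)=M/(3K)$. Then $\nu(W)/\nu(\lambda)=1+\varepsilon\gamma\le2$. For every $t>0$,
$$\lambda\le K(1+\log V)\le K(\log t+V/t).$$
Taking $t=M$ gives $\varepsilon\gamma\lambda\le(1+\varepsilon V)/3$. Therefore
$$W-q^\circ W=1+\varepsilon(\mu-q^-\mu)-\varepsilon\gamma r\ge\tfrac23(1+\varepsilon V).$$
Taking $t=M^2$ and using $\log M\ge1$ gives
$$W\le2K\log M+2K\varepsilon V\le 2K(\log M)(1+\varepsilon V).$$
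The last two displays prove $q^\circ W\le\beta W$.

Finally, $\nu(h)=0$ by the choice of $g$, so $qh=q^-h$. Thus $q^\circ u=q^-h+g\,q^-\lambda+rg=qh+g(\lambda-1)$, which is (9). ∎

The *weighted HV-AG transformation* is the HV transformation of the MDP with rates $q^\circ$ and costs $c$. If $V\equiv1$, then $\lambda=\mu$, and we may instead take $W=\mu$ and any $\beta\in(0,1)$ with $\beta\ge1-1/K$. For the splitting defined by a state, this is the transformation of [6].

**Theorem 6.** *Suppose (8) holds, as it does under Assumption D. Let $\tilde v$ be the value function of the weighted HV-AG transformation, and put $g=\nu(W\tilde v)/\nu(\lambda)$ and $h=W\tilde v-g\lambda$. Then:*

*(i) $w\equiv g$, and*
$$g+h(x)=\min_{a\in A(x)}[c(x,a)+qh(x,a)],\qquad x\in\mathbb X; \tag{10}$$

*(ii) stationary $\beta$-optimal policies exist, they are exactly the selectors attaining the minima in (10), and they are average-cost optimal;*

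*(iii) for $\phi\in\mathbb F$ and $g^\phi=\nu(W\tilde v^\phi)/\nu(\lambda)$, there is a constant $C$ such that*
$$\Big|\sum_{n<N}Q_\phi^nc_\phi(x)-Ng^\phi\Big|\le CV(x)\quad\text{for all }x,N. \tag{11}$$

*Proof.* Identity (9) turns equation (3) for $q^\circ$ into (10) and preserves its minimizers. It also turns the equation $u=c_\phi+Q^\circ_\phi u$, satisfied by $u=W\tilde v^\phi$, into
$$g^\phi+h^\phi=c_\phi+Q_\phi h^\phi,\qquad h^\phi\in B_V.$$
By (8), $q\mu\le(1-1/K)\mu+\nu(\mu)$. So $\mathbb E\mu(x_n)\le\mu(x)+K\nu(\mu)$ for every policy and every $n$. Summing the displayed equation along the chain now gives (11). Summing $g+h\le c+qh$ along an arbitrary policy gives $w^\pi\ge g$. A $\beta$-optimal $\phi$ exists by Proposition 1 and has $g^\phi=g$. ∎

In particular, Assumption D implies Assumption OR, with one splitting and $X_1=\mathbb X$.

**Remark 3.** Consider a queue on $\{0,1,\dots\}$ that moves up with probability $p>0$ and, when nonempty, down with a chosen probability $a\in[a_0,1-p]$, where $a_0>p$. Assumption HT fails because hitting times are unbounded. Take $V(x)=t^x$ with $1<t<a_0/p$, and the splitting defined by state $0$. Then $q^-V\le\rho V$ for some $\rho<1$. So Theorem 6 applies, for example with polynomial holding costs.

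### 4.2 Multichain transformation

Fix $K$ and the splittings $(s_i,\nu_i)$, $i\in I$. We assemble a total-cost model from blocks.

*Block $i\in I$.* Form the counter extension for the rates $q-s_i\nu_i$, and call its state space $\hat{\mathbb X}_i$. Retain the block only if $\hat\nu_i=\nu_i\otimes\delta_{2K}$ is concentrated on $\hat{\mathbb X}_i$. In that case $\eta+s_i(x,a)\hat\nu_i$ is a transition probability on $\hat{\mathbb X}_i$, with the splitting $(s_i,\hat\nu_i)$.

By (5), this average-cost MDP satisfies (8) with $\mu(x,\kappa)=\kappa V(x)$ and constant $2K$. Section 4.1 supplies $\lambda_i$, $q_i^\circ$ and $W_i$, and Theorem 6 supplies $g_i$, $h_i$ and $g_i^\psi$. Block $i$ has rates $q_i^\circ$, costs $c$ and weight $W_i$.

*Block 0.* Set the costs of the original MDP to zero. For each retained $i$, add an isolated action "stop with $i$", with zero cost and zero rates, at every $x$ with $(x,2K)\in\hat{\mathbb X}_i$. Form the counter extension of this model, and call its state space $\hat{\mathbb X}_0$. Then give the action "stop with $i$" the rates $\hat\nu_i/\hat\nu_i(\lambda_i)$, leading into block $i$. The weight is $W_0(x,\kappa)=2\kappa V(x)$.

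The disjoint union of the blocks has states $(i,x,\kappa)$. It satisfies Assumption C, and it satisfies (2) with $W=W_i$ on block $i$ and
$$\beta=1-\frac{1}{6K\log\big(12K^2\max_i\nu_i(V)\big)}. \tag{12}$$
On blocks $i\in I$, this is Lemma 5. For continuing actions in block 0, it follows from (5). For stopping actions, $\hat\nu_i(W_i)/\hat\nu_i(\lambda_i)\le2\le W_0/2$. If $V\equiv1$, we may instead take $W_i=\kappa$ for $i\in I$ and $\beta=1-1/(2K)$.

The *multichain transformation* is the HV transformation of this union. Its costs are bounded and linear in $c$. Its states, actions, transition probabilities and discount factor depend only on $A$, $q$, $V$, $K$ and the splittings.

A stationary policy $\psi$ of this model defines a policy $\pi^\psi$ of the original MDP whose memory has finitely many values. Starting from $(0,x,2K)$, follow $\psi$ until it stops, say at time $\sigma$ with index $\iota$. Then, without using a time step, follow $\psi$ from $(x_\sigma,2K)$ in the average-cost MDP on $\hat{\mathbb X}_\iota$.

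### 4.3 Results

**Proposition 7.** *Let $\psi$ be stationary and $(x,2K)\in\hat{\mathbb X}_0$. Then*
$$w^{\pi^\psi}(x)=\mathbb E g_\iota^\psi=4KV(x)\,\tilde v^\psi(0,x,2K).$$
*Moreover, the expected $N$-step cost of $\pi^\psi$ differs from $Nw^{\pi^\psi}(x)$ by at most $CV(x)$, with $C$ independent of $x$ and $N$.*

*Proof.* By (5), $\mathbb E\sum_{n\le\sigma}V(x_n)\le2KV(x)$. Write
$$\sum_{n<N}\big(c(x_n,a_n)-g_\iota^\psi\big)=\sum_{n<\sigma\wedge N}\big(c(x_n,a_n)-g^\psi_\iota\big)+\sum_{\sigma\le n<N}\big(c(x_n,a_n)-g^\psi_\iota\big).$$
The first sum on the right has expectation $O(V(x))$. By (11), the second has expectation $O(\mathbb EV(x_\sigma))=O(V(x))$. This proves the estimate and the first equality.

Block 0 has no costs, and the total cost after "stop with $i$" is $\hat\nu_i(W_i\tilde v^\psi)/\hat\nu_i(\lambda_i)=g_i^\psi$. The second equality follows from Proposition 1. ∎

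**Theorem 8.** *Suppose Assumption OR holds with constant $K$. Let $\tilde v$ be the value function of the multichain transformation. Then:*

*(i) for all $x\in\mathbb X$,*
$$(x,2K)\in\hat{\mathbb X}_0\quad\text{and}\quad w(x)=4KV(x)\,\tilde v(0,x,2K); \tag{13}$$

*(ii) a stationary $\beta$-optimal policy $\psi$ exists, and for each such $\psi$ the policy $\pi^\psi$ is average-cost optimal from every state;*

*(iii) the original MDP has a stationary average-cost optimal policy that is $K_1$-regenerative for some $K_1$.*

*Conversely, if (13) holds for some $K$ and all $x$, then Assumption OR holds with some constant.*

*Proof.* Let $\phi$ be $K$-regenerative, and put $R=\sum_n(Q_\phi^-)^nV$. Obtain $\kappa(x)$ from $V(x)$ and $R(x)$ by the rounding rule. Let $\eta_x$ be the image of $Q_\phi^-(\cdot|x)$ under $y\mapsto(y,\kappa(y))$. Since $R=V+Q_\phi^-R$, (4) shows that $\eta_x$ satisfies (5) whenever $\kappa\ge\kappa(x)$.

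For $i\in I_\phi$, apply statement 2 of Lemma 3 with the actions $(\phi(x),\eta_x)$. It gives
$$\{(x,\kappa):x\in X_i,\ \kappa\ge\kappa(x)\}\subseteq\hat{\mathbb X}_i.$$
Since $\nu_i(X_i)=1$, block $i$ is retained. In block 0, use "stop with $i$" on $X_i$ and $(\phi(x),\eta_x)$ outside $\bigcup_iX_i$. The same statement gives $\{(x,\kappa):\kappa\ge\kappa(x)\}\subseteq\hat{\mathbb X}_0$.

Extend these choices to a stationary policy $\psi'$. Then $\pi^{\psi'}$ always selects $\phi(x_n)$. If $\psi$ is $\beta$-optimal, Proposition 7 yields
$$w(x)\le w^{\pi^\psi}(x)=4KV(x)\,\tilde v(0,x,2K)\le w^{\pi^{\psi'}}(x)=w^\phi(x).$$
Taking the infimum over $\phi$ proves (i) and (ii).

We now derive (iii) from (13) alone, which also proves the converse. Fix a stationary $\beta$-optimal $\psi$. Its restriction to each retained block $i\in I$ is optimal, so $g_i^\psi=g_i$.

*Step 1: the blocks that are used.* By (13) and Proposition 7, $w(x)=\mathbb Eg_\iota$ is Borel and bounded. Use an action once and then $\pi^\psi$. The estimate in Proposition 7 gives $w\le qw$, so $w(x_n)$ is a bounded submartingale under every policy. Also $w(x)\le g_i$ whenever $(x,\kappa)\in\hat{\mathbb X}_i$.

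Let $\tau$ be the first regeneration time after $\sigma$ under $\pi^\psi$. Optional stopping gives
$$w(x)\le\mathbb Ew(x_\tau)=\mathbb E\nu_\iota(w)\le\mathbb Eg_\iota=w(x). \tag{14}$$
Hence $\iota$ lies a.s. in the set $J$ of retained indices with $\nu_i(w)=g_i$.

*Step 2: removing the counter within a block.* Fix $i\in J$, and let $z_n=(x_n,\kappa_n)$ be the chain of $\psi$ in the average-cost MDP on $\hat{\mathbb X}_i$, started from $\hat\nu_i$. We claim that a.s., for all $n$,
$$w(x_n)=g_i\quad\text{and}\quad h_i(z_n)=h_i(x_n,2K). \tag{15}$$
The first equality holds because $w(x_n)$ is a submartingale that starts at its upper bound $g_i$.

For the second, (10) and statement 3 of Lemma 3 give $h_i(x,2K)\le h_i(x,\kappa)$. Since $\hat\nu_i(h_i)=0$, iterating (10) shows that $h_i(z)$ is the expected sum of $c-g_i$ from $z$ until regeneration. In particular, this sum has mean zero over a full cycle.

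Suppose the second equality fails with positive probability at step $n$ of a cycle. Modify every cycle by resetting the counter to $2K$ at its step $n$. The modified cycles have finite mean length and finite mean absolute cost, and their mean sum of $c-g_i$ is negative. By the renewal reward theorem, the resulting policy has average cost below $g_i$ from $\nu_i$-almost every state. This contradicts the first equality, and (15) follows.

Let $G_i$ be the set of states of $\hat{\mathbb X}_i$ from which (15) holds a.s. for all $n$. It is Borel, closed under the chain, and of full $\hat\nu_i$-measure. Let $X_i$ be its projection on $\mathbb X$. For $x\in X_i$, let $\kappa_i(x)$ be the least $\kappa$ with $(x,\kappa)\in G_i$, and let $\phi_i(x)$ be the original action in $\psi(i,x,\kappa_i(x))$.

Then $X_i$ is closed under $\phi_i$ and $\nu_i(X_i)=1$. With $\mu_i=\kappa_iV$ and $\bar h_i=h_i(\cdot,2K)$, relations (5), (10) and (15) give, on $X_i$,
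$$V+(Q_{\phi_i}-s_i\nu_i)\mu_i\le\mu_i,\qquad g_i+\bar h_i=c_{\phi_i}+Q_{\phi_i}\bar h_i,\qquad w=g_i. \tag{16}$$

*Step 3: making the sets disjoint.* Go through $J$ in some order, and let $U$ be the union of the sets accepted so far. Suppose the $\phi_i$-chain started from $\nu_i$ avoids $U$ a.s. Then shrink $X_i$ to the states from which this chain avoids $U$ a.s., and accept it. The smaller set is still closed and of full $\nu_i$-measure. Otherwise reject $i$.

At the end the accepted sets are disjoint. For every $i\in J$, a cycle of $\phi_i$ visits their union $U$ with positive probability.

*Step 4: reaching $U$.* Consider the total-cost MDP that has the original transitions and zero costs outside $U$, and that terminates at $x\in U$ with cost $w(x)$. Let $T$ be the entrance time into $U$. Every proper policy has cost $\mathbb Ew(x_T)\ge w(x)$.

Follow $\pi^\psi$ up to $\tau$ and $\phi_\iota$ afterwards. Since $w(x_n)$ is constant from $\tau$ on, (14) gives $\mathbb Ew(x_T)\le\mathbb Ew(x_{T\vee\tau})=w(x)$. So this policy, stopped at $T$, is optimal.

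It is also $K_2$-transient for some $K_2$. Indeed, given $\mathcal F_n$, the expected sum of $V$ until the next regeneration is $O(V(x_n))$ by (5) and (16). Each later cycle contributes a bounded mean, and the number of cycles needed has a geometric tail.

Theorem 4 now gives a stationary $\phi_0$ outside $U$ with
$$\mathbb Ew(x_T)=w(x),\qquad \mathbb E\sum_{n\le T}V(x_n)\le2K_2V(x).$$
Let $\phi$ equal $\phi_0$ outside $U$ and $\phi_i$ on each accepted $X_i$. By (16), $\phi$ is $4KK_2$-regenerative. As in the proof of Theorem 6, (16) yields (11) on each accepted $X_i$, with average cost $g_i=w$. Splitting the costs at $T$, as in Proposition 7, gives $w^\phi(x)=\mathbb Ew(x_T)=w(x)$. ∎

**Remark 4.** The optimality equation cannot be added to the conclusions of Theorem 8. Let $\mathbb X=\{0,1,\dots\}$, with $0$ absorbing and cost-free. At $k\ge1$, one may move to $0$ at no cost or to $k+1$ at cost $-1/k$. Then $w\equiv0$, and moving to $0$ is optimal and $1$-regenerative, so the reduction is exact. But a solution of (10) would have $g=0$ and $h(1)\le h(0)-\sum_{j<k}1/j$ for every $k$, which is impossible.

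### 4.4 Finite state and action sets

Let $\mathbb X=\{1,\dots,n\}$ and $V\equiv1$, and let $m<\infty$ be the number of state-action pairs. Let $\mathcal Z$ be the polytope of probability vectors $z$ on these pairs with
$$\sum_az(y,a)=\sum_{x,a}z(x,a)\,q(y|x,a),\qquad y\in\mathbb X.$$
We use the following facts from [16, Chapters 8, 9]. A stationary average-cost optimal policy exists, and $w\le qw$. If the MDP is communicating, then $w\equiv\min_{z\in\mathcal Z}c\cdot z$.

For finite models, the budget can be replaced by a rank, as in proofs of almost sure termination [12]. The size of the discounted MDP then does not depend on $K$.

**Theorem 9.** *Consider any finite average-cost MDP. Let $p\in(0,1/2]$ be a lower bound on its positive transition probabilities, and put $K=p^{-1}+\dots+p^{-n}$. There is a discounted MDP with $\beta=1-1/K$, $O(n^3)$ states and $O(n^3m)$ state-action pairs such that:*

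*(i) its transition probabilities do not depend on $c$, and its costs are linear in $c$;*

*(ii) it has states $(0,x,n)$ with $w(x)=K\tilde v(0,x,n)$ for all $x$ and all $c$;*

*(iii) each of its stationary optimal policies yields a stationary average-cost optimal policy.*

*The construction and the conversion in (iii) take a number of arithmetic operations polynomial in $m$.*

*Proof.* Put $\kappa_r=\sum_{j=n-r+1}^np^{-j}$. Then $\kappa_0=0$, $2\le\kappa_1<\dots<\kappa_n=K$, and
$$\kappa_r=1+p\kappa_{r-1}+(1-p)K,\qquad 1\le r\le n. \tag{17}$$

For $\ell\in\mathbb X$, block $\ell$ has states $(\ell,x,r)$ with rank $r\in\{1,\dots,n\}$. An action is a pair $(a,y)$ with $q(y|x,a)>0$, where $y=\ell$ is required if $r=1$. The next original state $y'$ has law $q(\cdot|x,a)$. The next rank is $r-1$ if $y'=y\ne\ell$, and $n$ otherwise.

Repeatedly delete states without actions and actions that can lead to deleted states. Retain the block if $(\ell,\ell,n)$ survives. By (17), $\mu=\kappa_r$ satisfies (8) for the splitting defined by that state. Replace the transition probabilities by the rates $q^\circ$ of Section 4.1.

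Block 0 has states $(0,x,r)$ and zero costs. For $r\ge2$ it has the actions $(a,y)$ with $q(y|x,a)>0$. The next rank is $r-1$ if $y'=y$, and $n$ otherwise. If block $x$ is retained, there is also a stopping action at every rank, with rate $1/K$ into $(x,x,n)$. Prune this block in the same way.

With $W=\kappa_r$, the rates of every action integrate $W$ to at most $W-1\le\beta W$. Apply the HV transformation. The size bounds and (i) are immediate. The proof of Proposition 7 applies unchanged and gives $w^{\pi^\psi}(x)=\mathbb Eg^\psi_\iota=K\tilde v^\psi(0,x,n)$.

Let $\phi\in\mathbb F$ be average-cost optimal. For a recurrent state $\ell$ of $\phi$ and $x$ in its class, let $d(x)\le n$ be the length of a shortest nonempty $\phi$-path from $x$ to $\ell$. At $(\ell,x,r)$ with $r\ge d(x)$, choose $(\phi(x),y)$, where $y$ is the next state on such a path. These states form a closed set, so they survive and block $\ell$ is retained.

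In block 0, consider the states whose rank exceeds their $\phi$-distance to the recurrent states. Stop at recurrent states. Elsewhere choose $\phi(x)$ and the next state on a shortest path to them. These states survive and include every $(0,x,n)$. The resulting $\pi^\psi$ acts as $\phi$, which proves (ii).

For (iii), let $\psi$ be $\beta$-optimal. Under $\pi^\psi$, the submartingale $w(x_t)$ is at most $g_\iota$ from time $\sigma$ on, and $\mathbb Eg_\iota=w(x)$. So it is a martingale. Let $E$ be the set of state-action pairs that $\pi^\psi$ uses with positive probability from some initial state. Then $qw=w$ on $E$.

Let $z\in\mathcal Z$ be the vector of limiting expected state-action frequencies of $\pi^\psi$ from a uniform initial state. Optimality and the martingale property give $z\cdot(c-w)=0$. At states charged by $z$, let $\phi(x)$ be any action with $z(x,\phi(x))>0$. Elsewhere let $\phi(x)$ begin a shortest path to those states through pairs in $E$. Then $Q_\phi w=w$. The stationary state-action distribution $z'$ of any recurrent class of $\phi$ is supported by the support of $z$.

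Every $\zeta\in\mathcal Z$ is invariant for a randomized stationary policy, so $\zeta\cdot(c-w)\ge0$. Apply this to $z'$ and to $(z-\epsilon z')/(1-\epsilon)$ for small $\epsilon>0$. We get $z'\cdot(c-w)=0$. Together with $Q_\phi w=w$, this gives $w^\phi=w$. The set $E$ and the support of $z$ are found by graph searches in the finite chain of $\pi^\psi$. ∎

**Remark 5.** The horizon in Theorem 9 can be exponential in $n$, as hitting times can. We claim no new running time bound for solving finite MDPs.

The last result shows that the extra states are needed. A *direct reduction* consists of:

* nonnegative rates $\bar q$ on the original states and actions, with total masses at most some $\beta<1$;
* a linear map $L:\mathbb R^m\to\mathbb R^m$.

For every $c$, each stationary policy that is optimal for the discounted model $(\bar q,Lc)$ must be average-cost optimal for $(q,c)$. No relation between the values is required.

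**Theorem 10.** *A finite communicating MDP has a direct reduction if and only if it satisfies Assumption HT.*

*Proof.* Sufficiency is the reduction of [1, 6]; see also Theorem 6. Suppose $(\bar q,L)$ is a direct reduction. Define subspaces of $\mathbb R^m$ by
$$S=\{g+h-qh:g\in\mathbb R,\ h\in\mathbb R^n\},\qquad \bar S=\{u-\bar qu:u\in\mathbb R^n\}.$$
Then $\dim S\le n=\dim\bar S$. Adding an element of $\bar S$ to the discounted costs does not change the optimal policies.

If $Lc\in\bar S$, every stationary policy is average-cost optimal for both $c$ and $-c$. So $c\cdot z$ is constant on $\mathcal Z$. Uniform randomization gives an irreducible chain, so $\mathcal Z$ contains a strictly positive vector. Hence $c$ is a linear combination of the equations defining $\mathcal Z$, that is, $c\in S$. The map $c\mapsto Lc+\bar S$ into $\mathbb R^m/\bar S$ has a kernel of dimension at least $n$. Therefore its kernel is $S$, and it is onto.

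A policy $\phi$ is optimal in the discounted model for all costs in
$$\bar S+\{d\ge0:d(x,\phi(x))=0\text{ for all }x\}. \tag{18}$$
This set has nonempty interior because $I-\bar Q_\phi$ is invertible. By surjectivity, its preimage under $L$ has nonempty interior too. On that preimage, all stationary state-action distributions of $\phi$ have the same cost. So $\phi$ has only one such distribution, $z_\phi$, and only one recurrent class.

Fix $z_0\in\mathcal Z$. The functional $c\mapsto(z_\phi-z_0)\cdot c$ vanishes on $S$. Hence there is a unique $y_\phi\perp\bar S$ with
$$(z_\phi-z_0)\cdot c=y_\phi\cdot Lc\quad\text{for all }c.$$
In particular, $y_\phi=y_{\phi'}$ if and only if $z_\phi=z_{\phi'}$. Put
$$d_\phi(x,a)=y_\phi(x,a)-\min_{\phi'\in\mathbb F}y_{\phi'}(x,a)\ge0.$$

Let $a\ne\phi(x)$, and choose $c$ such that $Lc$ is the unit vector of $(x,a)$ modulo $\bar S$. By (18), $\phi$ is optimal for $c$. So $y_\phi(x,a)\le y_{\phi'}(x,a)$ for all $\phi'$, and $d_\phi(x,a)=0$.

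Since $y_\phi\perp\bar S$, the numbers
$$\rho(y)=d_\phi(y,\phi(y))-\sum_xd_\phi(x,\phi(x))\,\bar q(y|x,\phi(x))$$
do not depend on $\phi$. Their sum is at least $(1-\beta)\sum_{x,a}d_\phi(x,a)$.

If $\rho\le0$, then all $d_\phi$ vanish and all $z_\phi$ coincide. Any state that they charge is recurrent under every policy.

Otherwise $\rho(\ell)>0$ for some $\ell$, and $d_\phi(\ell,\phi(\ell))\ge\rho(\ell)>0$ for all $\phi$. Each coordinate of $d_\phi$ vanishes for some $\phi$, so $\ell$ has at least two actions. Given $\phi$, let $\phi'$ differ from it exactly at $\ell$. Then $d_\phi\ne d_{\phi'}$, so $z_\phi\ne z_{\phi'}$. If $\ell$ were transient under $\phi$, then $z_\phi$ would also be stationary for $\phi'$, contradicting uniqueness.

In both cases one state lies in the unique recurrent class of every stationary policy. For finite models this is Assumption HT. ∎

**Remark 6.** Take three states, each offering a deterministic move to either of the other two. This MDP is communicating and unichain, but each state is transient under some policy. By Theorem 10 it has no direct reduction, whereas Theorems 8 and 9 apply to it for every cost function.
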